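# Complexity of Network Pricing with a Single Upper-Level Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader charges one price per unit of distance on the toll roads of a network, and a traveller then takes a cheapest path. How hard is it to find the price of maximum revenue? Bilevel pricing with one price is NP-complete when the follower solves an arbitrary linear program, whereas network pricing with a fixed number of tolled arcs is solvable in polynomial time. We show that, under the Exponential Time Hypothesis, our problem lies strictly between the two. Its time complexity on inputs of size $L$ is $L^{\Theta(\log L)}$, even on planar acyclic networks. With $d$ prices, the complexity is $L^{\Theta(d\log L)}$. If the arcs have capacities, the problem becomes NP-complete, already for one commodity and one tolled arc. The main tool is a small network whose paths realize superpolynomially many equally spaced tangents of a parabola. It also shows that the known quasi-polynomial algorithm for the Gaussian stochastic shortest path problem is optimal up to a constant in the exponent, under the same hypothesis.

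## 1 Introduction

In the network pricing problem of Labbé, Marcotte and Savard [12], a *leader* sets tolls on some arcs of a network. A *follower* then routes its demand at minimum cost, and the leader collects the tolls paid. We use the *optimistic* convention, under which the follower breaks ties in the leader's favor.

With an independent toll on each tolled arc, the problem is strongly NP-hard [17]. Two results describe what happens when the leader has few variables. Bui, Carvalho and Neto [3] showed that network pricing is polynomial when the number of tolled arcs is fixed. Sugishita and Carvalho [18] showed that bilevel linear programming (LP) is NP-complete with a single upper-level variable (see also [11]). They proved the same for a single price in the follower's objective, and pointed out the contrast with [3]. Their follower solves a specially designed LP, however, and their leader's objective is not the revenue. Buchheim [2] recently obtained a related one-parameter hardness result in stochastic LP.

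This leaves open how hard a single price is when the follower is a traveller and the leader wants revenue. The natural model is a price per unit of distance. Castelli, Labbé and Violin [5] studied it and gave a pseudo-polynomial algorithm, which is polynomial when all tolled arcs have the same length. To our knowledge, no lower bound was known.

In this paper, we determine the complexity of this problem up to a constant factor in the exponent, assuming the Exponential Time Hypothesis (ETH). The problem is then neither polynomial nor NP-hard: time $L^{\Theta(\log L)}$ is necessary and sufficient. We extend the result to any fixed number of prices. We also show that arc capacities make even one tolled arc NP-hard, so the theorem of [3] depends on their absence.

The closest earlier work concerns parametric shortest paths. In a network with $n$ nodes, the follower's optimal cost has $n^{O(\log n)}$ breakpoints as a function of the price (Gusfield [9]), and our upper bound is a direct consequence. Carstensen [4] showed that this number can be attained. Mulmuley and Shah [14] simplified her construction, and Gajjar and Radhakrishnan [7] made it planar.

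Having many breakpoints does not by itself make the best one hard to find. A reduction must control the revenue at every price, including the prices between those that a construction is designed for. We take the three-block recursion from [14] and the removal of crossings from [7]. What we add is a choice of weights that places the intended paths exactly on a parabola, a bound for *all* other paths, and the reduction built on these. Recognizing solutions as points on a parabola goes back to Pardalos and Vavasis [16] and Matsui [13]. Reading a truth assignment from the digits of the leader's variable follows [18].

**Paper Structure.** Section 2 states the problem and the main theorem. Section 3 develops the tools, and Section 4 gives the reduction. Sections 5 and 6 treat several prices and capacities, respectively. Section 7 summarizes.

**Conventions.** All data are rational, and $L$ denotes the binary encoding size of an instance. We write $[k]=\{1,\dots,k\}$, and logarithms have base 2. ETH [10] asserts that, for some $\varepsilon>0$, satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{\varepsilon\nu})$.

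A *plane network* is an acyclic digraph with terminals $s,t$ in which every node lies on an $s$–$t$ path, drawn without crossings and with $s,t$ on the outer face. Series and parallel compositions of plane networks are plane networks.

## 2 Main Result

Consider a digraph with terminals $s,t$. Each arc $a$ has a fixed cost $c_a\ge0$ and a tolled distance $\ell_a\ge0$. Let $Y$ be the set of $s$–$t$ flows of value one, with no capacities. We study

$$
\max_{p\ge0,\;y}\Big\{\,p\,\ell^\top y \;:\; y\in\operatorname*{arg\,min}_{y'\in Y}\,(c+p\ell)^\top y'\Big\}. \tag{P$_1$}
$$

As usual, we assume that some $s$–$t$ path is toll-free, so that the revenue is bounded. The follower may be restricted to paths. The decision version asks whether the optimal value is at least a given threshold.

**Theorem 1.**

1. *Problem (P$_1$) can be solved in time $L^{O(\log L)}$.*
2. *Given a CNF formula $F$ with $\nu$ variables, one can construct in time $2^{O(\sqrt\nu)}|F|^{O(1)}$ an instance of (P$_1$) on a plane network, together with a threshold that the optimal value reaches if and only if $F$ is satisfiable.*

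*Consequently, under ETH, the decision version of (P$_1$) cannot be solved in time $L^{o(\log L)}$. It then belongs to NP, but is neither in P nor NP-hard.*

The reduction works with a shifted price $\theta=p-K$, where $K$ is large. Up to a positive factor and terms common to all paths, a path will cost $(\theta-\mu)^2+h$ and have tolled distance $K-\mu$. Its revenue $(K+\theta)(K-\mu)$ is governed by the *overshoot* $\theta-\mu$.

One part of the network offers a path with $h=0$ for every $\mu\in\frac12\mathbb Z$ in a long interval. This keeps the overshoot at most $1/4$. A second part offers a path with $h<0$ exactly when $F$ is satisfiable. The follower stays on that path slightly longer as the price rises, and the overshoot exceeds $1/4$. Both parts need $2^{\Theta(\nu)}$ values of $\mu$, but may use only $2^{O(\sqrt\nu)}|F|^{O(1)}$ arcs.

## 3 Auxiliary Results

Section 3.1 recalls the upper bound. Section 3.2 constructs the networks from which the reduction is assembled.

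### 3.1 Enumeration of Breakpoints

Let $V(p)$ be the follower's optimal cost. The next lemma is Gusfield's bound [9]. We include a proof because Section 5 reuses it.

**Lemma 1.** *The linear pieces of $V$ on $[0,\infty)$ can be listed in time $L^{O(\log L)}$.*

*Proof.* Subdivide parallel arcs, and let $n$ be the number of nodes. Let $V_i(v,w)$ be the minimum cost of a $v$–$w$ walk with at most $2^i$ arcs, as a function of $p$. We maintain a subdivision of $[0,\infty)$ into intervals on which every finite $V_i(v,w)$ is affine. For $i=0$, one interval suffices.

On each interval, $V_{i+1}(v,w)=\min_{v'}\{V_i(v,v')+V_i(v',w)\}$ is a minimum of at most $n$ affine functions. Treating all pairs $(v,w)$ therefore splits the interval into at most $n^3$ parts. We obtain $V$ after $\lceil\log n\rceil$ rounds. Every affine function that occurs is the cost of a walk with at most $2n$ arcs, so all numbers have polynomial size. ∎

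### 3.2 Selector Networks

In this section, each arc carries a *length*, which is a polynomial in $\theta$ of degree at most two. Its coefficients may have any sign. Section 4 converts lengths into costs and tolled distances.

In our networks, the coefficients of $\theta^2$ sum to one along every path from an entry to an exit. The length of such a path can thus be written uniquely as
$$(\theta-\mu)^2+h .$$
We call $\mu$ the *center* of the path and $h$ its *height*. The height is the minimum of the length over all real $\theta$.

**Definition 1.** A *selector* for a finite set $X$ of nonnegative integers is a network with one entry $s$ and one exit $t$ such that:

- (S1) for every $x\in X$, some path has length $(\theta-x)^2$;
- (S2) every path has $\mu\ge0$ and $h\ge0$;
- (S3) every path has $\mu\in X$ or $h\ge1/5$.

A parallel composition of selectors is a selector for the union of their sets.

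Fix $k\ge1$, and put
$$
D_l=2^{2k-l}\quad(0\le l\le k),\qquad u_k=1,\qquad u_{l-1}=64\,D_l\,u_l\quad(l\in[k]).
$$
Thus $u_0=2^{O(k^2)}$. For each $l\in[k]$, let $J_l\subseteq\{0,\dots,D_l-1\}$ be a nonempty set of consecutive integers. Define $X_0=\{0\}$ and
$$
X_l=\{j_1u_1+\dots+j_lu_l:\ j_i\in J_i\text{ for all }i\in[l]\}.
$$
Every element of $X_l$ is a multiple of $u_l$.

**Lemma 2.** *A plane network that is a selector for $X_k$ can be constructed in time $2^{O(k)}$. Its coefficients have size $O(k^2)$.*

We first construct a selector that has crossings. Let $Z_l=\{0,1,\dots,D_l-2^k\}$. Then $Z_k=\{0\}$ and $Z_l\subseteq Z_{l-1}$, and $z+r\in Z_{l-1}$ for all $z\in Z_l$ and $r\in J_l$. For $|\sigma|\le u_l/10$, we define a network $H_l(\sigma)$ with one entry and one exit for each label in $Z_l$.

The network $H_0(\sigma)$ has, for each $z\in Z_0$, one arc from entry $z$ to exit $z$. Its length is $(\theta+\sigma z)^2$.

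For $l\ge1$, write
$$u=u_l,\qquad U=u_{l-1},\qquad \alpha=2(u+\sigma),\qquad \beta=-2u.$$
We have $U\ge128u$, $\alpha>0>\beta$, and $|\alpha|,|\beta|\le3u\le U/10$. The network $H_l(\sigma)$ consists of three disjoint *blocks*
$$
\tfrac14H_{l-1}(\alpha),\qquad \tfrac12H_{l-1}(\beta),\qquad \tfrac14H_{l-1}(\alpha),
$$
where each factor multiplies all lengths in its block. For every $z\in Z_l$ and $r\in J_l$, put $z'=z+r$ and add two *links*:

- one from exit $z$ of the first block to entry $z'$ of the second;
- one from exit $z'$ of the second block to entry $z$ of the third.

Both links have length $-(\alpha z-\beta z')^2/8$. The entries of $H_l(\sigma)$ are the entries of the first block with labels in $Z_l$. Its exits are the exits of the third block with labels in $Z_l$.

The link lengths are chosen so that, for every real $\rho$,
$$
\tfrac14(\rho+\alpha z)^2+\tfrac14(\rho+\beta z')^2-\tfrac18(\alpha z-\beta z')^2=\tfrac12(\rho-ur+\sigma z)^2. \tag{1}
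$$
This holds because $(\alpha z+\beta z')/2=\sigma z-ur$. Moreover, $z<D_l$ and $z'<2D_l$, so every link satisfies
$$
|\alpha z-\beta z'|\le7uD_l\le U/9. \tag{2}
$$

Call a path of $H_l(\sigma)$ *regular with value $x\in X_l$* if it joins an entry $z$ to the exit with the same label and has length $(\theta-x+\sigma z)^2$.

**Lemma 3.** *For $0\le l\le k$ and $|\sigma|\le u_l/10$, the following hold in $H_l(\sigma)$.*

1. *For all $z\in Z_l$ and $x\in X_l$, some path from entry $z$ is regular with value $x$.*
2. *Every path is regular or has height at least $u_l^2/5$.*
3. *The center of every path from entry $z$ to exit $z''$ satisfies $\mu+\sigma z\ge u_l|z''-z|/4$.*

*Proof.* We use induction on $l$. The case $l=0$ is immediate. For $l\ge1$, a path consists of subpaths $P_1,P_2,P_3$ in the three blocks and two links. We measure each subpath before its block is scaled. By induction, these lengths are nonnegative for every $\theta$. By (2), the two links together have length at least $-U^2/324$. We distinguish three cases.

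*(Case 1) Some subpath is not regular.* Then the height of the path is at least $U^2/20-U^2/324\ge u^2/5$.

*(Case 2) All subpaths are regular, but their values are not all equal.* The value of $P_2$ then differs from that of $P_1$ or $P_3$ by at least $U$. By (2), the centers $\mu',\mu''$ of these two subpaths differ by at least $8U/9$. For every $\theta$, the two subpaths contribute at least
$$
\tfrac14(\theta-\mu')^2+\tfrac14(\theta-\mu'')^2\ge\tfrac18(\mu'-\mu'')^2\ge 8U^2/81 .
$$
So the height is at least $8U^2/81-U^2/324\ge u^2/5$.

*(Case 3) All subpaths are regular with the same value $x$.* Their labels $z,z',z''$ satisfy $z'=z+r=z''+r'$ with $r,r'\in J_l$. Applying (1) twice with $\rho=\theta-x$, we find that the path has length
$$
\tfrac12(\theta-x-ur+\sigma z)^2+\tfrac12(\theta-x-ur'+\sigma z'')^2 .
$$
If $r=r'$, the path is regular with value $x+ur$. Otherwise, the centers of the two squares differ by $(u+\sigma)(r-r')$. The height is then at least $(9u/10)^2/4\ge u^2/5$.

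This proves statement 2. By induction, Case 3 with $r=r'$ occurs for all $z\in Z_l$, $r\in J_l$ and $x\in X_{l-1}$. This proves statement 1.

For statement 3, consider any path. Suppose that $P_i$ has center $\mu_i$, enters at $z_i$, and leaves at $z_i+\Delta_i$. For some $r,r'\in J_l$, we have
$$
z_1=z,\qquad z_2=z_1+\Delta_1+r,\qquad z_3=z_2+\Delta_2-r',\qquad z''=z_3+\Delta_3 .
$$
Put $\Delta=|\Delta_1|+|\Delta_2|+|\Delta_3|$. The links do not depend on $\theta$, so $\mu=\mu_1/4+\mu_2/2+\mu_3/4$. The induction hypothesis gives
$$
\begin{aligned}
\mu+\sigma z&\ge\sigma z_1-\frac\alpha4z_1-\frac\beta2z_2-\frac\alpha4z_3+\frac U{16}\Delta\\
&=\frac{u-\sigma}2(r+\Delta_1)+\frac{u+\sigma}2(r'-\Delta_2)+\frac U{16}\Delta\\
&\ge\frac u4(r+r'+\Delta)\;\ge\;\frac u4|z''-z| .
\end{aligned}
$$
The last line uses $u/4\le(u\pm\sigma)/2\le u$ and $U\ge128u$. ∎

*Proof of Lemma 2.* Since $Z_k=\{0\}$ and $u_k=1$, Lemma 3 shows that $H_k(0)$ is a selector for $X_k$. It is a chain of $3^k$ scaled networks of type $H_0$, and consecutive ones are joined by a layer of at most $16^k$ links. We remove crossings by the method of [7].

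Draw the arc with label $z$ of each $H_0$ horizontally, at ordinate $z$. Draw each layer of links with straight segments across a vertical strip of width one. Within a layer, the link from ordinate $a$ to ordinate $b$ has length
$$f(a)+g(b)+\kappa(b-a)^2,$$
where $f,g,\kappa$ depend only on the layer. Here $\kappa$ is a positive multiple of $-\alpha\beta$, so $\kappa>0$.

Insert a node at every crossing. Give a piece of slope $r$ and horizontal extent $e$ the length $\kappa r^2e$. Add $f(a)$ to each piece that starts at ordinate $a$ on the left side of the strip. Add $g(b)$ to each piece that ends at ordinate $b$ on the right side. The original links keep their total lengths.

Now consider any route across the strip, from $a$ to $b$. The integer $b-a$ is a weighted average of the slopes used. The slopes of the layer form the set $J_l$ or $-J_l$, which consists of consecutive integers. Also, $a$ is the start of a link and $b$ is the end of a link. Hence the link from $a$ to $b$ exists. By convexity of the square, the route is at least as long as this link.

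Thus every new path has the same center as some original path and at least the same height. This preserves (S1)–(S3). Deleting the nodes that lie on no $s$–$t$ path leaves a plane network with $2^{O(k)}$ arcs. Within each strip, the abscissae of the crossings have denominators below $4^k$, so all coefficients have size $O(k^2)$. ∎

## 4 Proof of Theorem 1

Let $F$ have $m\ge1$ nonempty clauses, and put $k=\lceil\sqrt\nu\,\rceil$. After adding unused variables, index the variables by the pairs $(l,i)\in[k]^2$. Define
$$
X=\Big\{\sum_{l=1}^kj_lu_l:\ j_l\in\{0,\dots,D_l-1\}\Big\},\qquad T=u_0,\qquad \eta=\frac1{10m}.
$$
Every integer in $[0,T-1]$ has a unique expansion
$$
\sum_{l=1}^k(j_l+o_lD_l)\,u_l,\qquad j_l\in\{0,\dots,D_l-1\},\quad o_l\in\{0,\dots,63\}. \tag{3}
$$
In particular, $X\subseteq[0,T-1]$, and each $x\in X$ determines its digits $j_l$. We let $x$ assign to variable $(l,i)$ the $i$-th least significant bit of $j_l$. Since $D_l\ge2^k$, every truth assignment arises in this way.

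The elements of $X$ that satisfy a given literal form a union of at most $4^k$ sets, each obtained by fixing one digit. Lemma 2 applies to each of these sets. By parallel composition, we obtain for every clause a selector for the elements of $X$ that satisfy it. Let $N_F$ be the series composition of these $m$ selectors, with all lengths divided by $m$.

**Lemma 4.**

1. *Every path of $N_F$ has $\mu\ge0$, $h\ge0$, and length at least $\min\{\operatorname{dist}(\theta,X)^2,\,1/5\}$.*
2. *If $x\in X$ satisfies $F$, some path has length $(\theta-x)^2$.*
3. *If $F$ is unsatisfiable, every path has height at least $1/(5m)$.*

*Proof.* Suppose that the subpath for clause $q$ has center $\mu_q$ and height $h_q$ before scaling. Then
$$
\mu=\frac1m\sum_q\mu_q,\qquad h=\frac1m\sum_q\big((\mu_q-\mu)^2+h_q\big).
$$
Statements 1 and 2 follow from (S1)–(S3) by averaging.

Statement 3 is clear if some $h_q\ge1/5$. Otherwise, each $\mu_q$ is an element of $X$ that satisfies clause $q$. As $F$ is unsatisfiable, two of these integers differ. Hence $\sum_q(\mu_q-\mu)^2\ge1/2$. ∎

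We next fill the gaps between the elements of $X$. For each of the $3\cdot64^k$ offsets
$$
o=o'+\sum_{l=1}^k o_lD_lu_l,\qquad o'\in\{0,\tfrac12,1\},\quad o_l\in\{0,\dots,63\},
$$
take a selector for $X$ and replace $\theta$ by $\theta-o$. Let $N_0$ be the parallel composition of these networks. By (3) and (S1)–(S3), it has two properties:

- (G1) for every $x\in\frac12\mathbb Z\cap[0,T]$, some path has length $(\theta-x)^2$;
- (G2) every path has $\mu\ge0$, $h\ge0$, and length at least $\operatorname{dist}(\theta,\frac12\mathbb Z)^2$.

Property (G2) uses $\operatorname{dist}(\theta,\frac12\mathbb Z)^2\le1/16<1/5$.

Append an arc of constant length $-\eta$ to $N_F$, and place the result in parallel with $N_0$. Call this plane network $N$.

**Lemma 5.**

1. *If $F$ is unsatisfiable, then for every $\theta\le T$, every shortest path of $N$ satisfies $\theta-\mu\le1/4$.*
2. *If $F$ is satisfiable, then for some $\theta\in[0,T]$, some shortest path satisfies $\mu\in[0,T]$ and $\theta-\mu=1/4+\eta$.*
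3. *At $\theta=T$, the shortest length is zero.*

*Proof.* Suppose that $F$ is unsatisfiable. By Lemma 4 and (G2), all paths of $N$ have nonnegative centers and heights. If $\theta<0$, then $\theta-\mu<0$. If $0\le\theta\le T$, then (G1) provides a path of length at most $1/16$. A shortest path therefore has $(\theta-\mu)^2\le1/16$. This proves statement 1.

Suppose that $x\in X$ satisfies $F$, and put $\theta=x+1/4+\eta$. The path of Lemma 4(2), with the appended arc, has length
$$(\tfrac14+\eta)^2-\eta=(\tfrac14-\eta)^2 .$$
No path through $N_F$ is shorter, by Lemma 4(1) and $(1/4+\eta)^2<1/5$. No path through $N_0$ is shorter, by (G2). This proves statement 2.

At $\theta=T$, the shortest length in $N_0$ is zero. Paths through $N_F$ have length at least $1/5-\eta>0$, because $\operatorname{dist}(T,X)\ge1$. ∎

*Proof of Theorem 1.* At a price $p>0$, the largest tolled distance of a cheapest path is the left derivative $V'_-(p)$. The revenue is therefore $pV'_-(p)$. The last piece of $V$ has slope zero, so it suffices to examine $p=0$ and the breakpoints. Statement 1 now follows from Lemma 1.

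For statement 2, we convert $N$ into an instance of (P$_1$). Write the length of arc $a$ as $\lambda_{a2}\theta^2+\lambda_{a1}\theta+\lambda_{a0}$. Let $B$ be the largest absolute value of these coefficients, rounded up. Number the $n$ nodes in topological order by $0,\frac1{n-1},\dots,1$, and let $\delta_a$ be the increase of this number along $a$. Then $\delta_a\ge1/n$, and the $\delta_a$ sum to one along every $s$–$t$ path. Put
$$
K=3nB+3T^2/\eta,\qquad K'=nB(K+1),
$$
$$
\ell_a=K\delta_a+\tfrac12\lambda_{a1}>0,\qquad c_a=K'\delta_a+\tfrac12(\lambda_{a0}-K\lambda_{a1})>0 .
$$
A path with center $\mu$ and height $h$ has tolled distance $K-\mu$. At the price $p=K+\theta$, its cost is
$$
K'+Kp-\tfrac12\theta^2+\tfrac12\big((\theta-\mu)^2+h\big).
$$
So the cheapest paths at $p$ are exactly the shortest paths at $\theta$.

Add a toll-free arc from $s$ to $t$ of cost $K'+K(K+T)-T^2/2$. By Lemma 5(3), it ties with the cheapest path of $N$ at $p=K+T$. Above this price it is the only cheapest path, and the revenue is zero. Up to this price, the cheapest paths of $N$ remain cheapest. Such a path yields the revenue
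$$
(K+\theta)(K-\mu)=K^2-\mu^2+(\theta-\mu)(K-\mu), \tag{4}
$$
where $0<K-\mu\le K$.

If $F$ is unsatisfiable, Lemma 5(1) bounds (4) by $K^2+K/4$. If $F$ is satisfiable, Lemma 5(2) gives a revenue of at least
$$
K^2+K/4+K\eta-T^2-T\;\ge\;K^2+K/4+1 .
$$
We take $K^2+K/4+1$ as the threshold. The construction takes time $2^{O(k)}|F|^{O(1)}$, which proves statement 2.

A 3-CNF formula has $O(\nu^3)$ distinct clauses, so its instance has size $L=2^{O(\sqrt\nu)}$. An $L^{o(\log L)}$ algorithm would thus decide 3-SAT in time $2^{o(\nu)}$. If the problem were NP-hard, statement 1 would decide 3-SAT in time $2^{O(\log^2\nu)}$. Both conclusions contradict ETH. Finally, the decision version of every bilevel pricing problem with an LP follower belongs to NP [18, Theorem 3]. ∎

**Remark 1.** The theorem carries over to pessimistic tie-breaking, with the maximum replaced by a supremum. Indeed, all cheapest paths have the same tolled distance between consecutive breakpoints, so the two optimal values agree.

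**Remark 2.** The lower bound concerns exact optimization, and the numbers in our instances have size $O(\log^2L)$. The tolled distance chosen by the follower is nonincreasing in $p$. Trying the powers of $1+\varepsilon$, as in [1], therefore gives a fully polynomial approximation scheme.

The network $N_F$ has a further consequence. Suppose that arcs have independent Gaussian travel times, and that we seek a path with maximum probability of meeting a deadline. Nikolova, Kelner, Brand and Mitzenmacher [15] solve this problem in time $L^{O(\log L)}$ when some path has mean below the deadline.

**Corollary 1.** *Under ETH, this problem cannot be solved in time $L^{o(\log L)}$, even on plane networks in which every path has mean below the deadline.*

*Proof.* Define $n$, $B$ and $\delta_a$ as above for the network $N_F$, and let $K=3nB$. Give arc $a$ the mean $K\delta_a+\lambda_{a1}/2$ and the variance $K^2\delta_a-K\lambda_{a1}+\lambda_{a0}$. Both are positive. A path then has mean $K-\mu$ and variance $(K+\mu)^2+h$.

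Its probability of meeting the deadline $2K$ is a strictly increasing function of
$$(K+\mu)\big/\sqrt{(K+\mu)^2+h}.$$
This ratio is at most one, with equality exactly when $h=0$. By Lemma 4, an optimal path has height zero if and only if $F$ is satisfiable. ∎

## 5 Extension to Several Prices

Suppose that the leader sets $d$ prices, for example one for each class of road. Given nonnegative vectors $\ell^1,\dots,\ell^d$ and a price cap $\bar p>0$, consider
$$
\max_{p\in[0,\bar p]^d,\;y}\Big\{\sum_{i=1}^dp_i\,(\ell^i)^\top y\;:\;y\in\operatorname*{arg\,min}_{y'\in Y}\Big(c+\sum_{i=1}^dp_i\ell^i\Big)^{\!\top}y'\Big\}. \tag{P$_2$}
$$

**Theorem 2.** *For every fixed $d$, (P$_2$) can be solved in time $L^{O(d\log L)}$. Under ETH, there is an absolute constant $\gamma>0$ such that, for every fixed $d$, it cannot be solved in time $O(L^{\gamma d\log L})$, even on plane networks.*

*Proof.* For the upper bound, follow the proof of Lemma 1 with full-dimensional polytopes in place of intervals. In each round, a polytope is cut by at most $n^4$ hyperplanes into $n^{O(d)}$ cells, which can be listed by linear programming.

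On a final cell, $V$ is affine with some gradient $g$ and equals the cost of one path. The revenue $g^\top p$ is thus attainable throughout the cell. Conversely, the optimistic revenue at $p$ is the left derivative of $\tau\mapsto V(\tau p)$ at $\tau=1$. This equals $g^\top p$ for some cell containing $p$. One LP per cell therefore solves (P$_2$).

For the lower bound, put $k=\lceil\sqrt{\nu/d}\,\rceil$ and encode truth assignments by the points of $X^d$. Use $d$ parameters $\theta_1,\dots,\theta_d$. In the construction of $N_F$, replace each network from Lemma 2 by a series composition of $d$ selectors, one per parameter. The selector for the coordinate containing the literal has one digit fixed, and the others are selectors for $X$. Replace $N_0$ by a series composition of $d$ copies, one per parameter. Form $N$ as before.

Every path now has length $\|\theta-\mu\|^2+h$ with $\mu\in\mathbb R^d_{\ge0}$. The lower bounds on lengths in Lemma 4(1) and (G2) hold with a sum over the coordinates. The proof of Lemma 4(3) applies with squared norms in place of squares.

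Suppose that $F$ is unsatisfiable, so that all heights in $N$ are nonnegative. Let $\theta_i\le T$ for all $i$, and put $I=\{i:\theta_i\ge0\}$. By (G1), a shortest path satisfies
$$
\|\theta-\mu\|^2\le|I|/16+\sum_{i\notin I}\theta_i^2 .
$$
For $i\notin I$, we have $\theta_i-\mu_i\le\theta_i<0$. Hence $\sum_{i\in I}(\theta_i-\mu_i)^2\le|I|/16$. The Cauchy–Schwarz inequality gives $\sum_i\max\{\theta_i-\mu_i,0\}\le d/4$.

Suppose that $x\in X^d$ satisfies $F$, and put $\theta_i=x_i+1/4+\eta/d$. The corresponding path through $N_F$ has length
$$d(\tfrac14+\eta/d)^2-\eta=d(\tfrac14-\eta/d)^2.$$
It is shortest by the two summed lower bounds, and $\sum_i(\theta_i-\mu_i)=d/4+\eta$.

Let $\lambda^i_{a1}$ be the coefficient of $\theta_i$ in the length of arc $a$. Put $K=3nB+3dT^2/\eta$ and $\bar p=K+T$, and define
$$
\ell^i_a=K\delta_a+\tfrac12\lambda^i_{a1},\qquad c_a=nB(dK+1)\,\delta_a+\tfrac12\Big(\lambda_{a0}-K\sum_i\lambda^i_{a1}\Big).
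$$
With $p_i=K+\theta_i$, cheapest paths are again shortest paths, and the revenue is the sum of (4) over the coordinates. The optimum is at most $d(K^2+K/4)$ if $F$ is unsatisfiable, and at least $d(K^2+K/4)+1$ otherwise.

For 3-CNF formulas, fixed $d$ and large $\nu$, we have $dk^2\le2\nu$ and $\log L\le Ck$ with an absolute constant $C$. Thus $L^{\gamma d\log L}\le2^{2\gamma C^2\nu}$, which contradicts ETH for small $\gamma$. ∎

## 6 Extension to Capacitated Networks

We return to one price. Let (P$_3$) be the variant of (P$_1$) in which $Y$ is the set of $s$–$t$ flows of a given value that respect given arc capacities. We assume that $Y$ contains a toll-free flow.

**Theorem 3.** *The decision version of (P$_3$) is NP-complete. This holds even when exactly one arc is tolled and the network is a plane network of treewidth at most three.*

The next lemma is a form of Zadeh's construction [19]. Disser and Skutella [6] used two oppositely perturbed copies of it to encode PARTITION in the run of a flow algorithm. We use their pair of networks and make the outcome visible in the revenue.

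**Lemma 6.** *Let $b_1,\dots,b_\nu\ge0$ satisfy $b_i\ge b_1+\dots+b_{i-1}$ for all $i$. There is a plane network with $4\nu+1$ arcs, treewidth at most three and maximum flow value $2^\nu$ that has the following property. The minimum cost of a flow of value $\phi$ is linear between consecutive integers, and its slopes are the $2^\nu$ subset sums of $b_1,\dots,b_\nu$, in nondecreasing order.*

*Proof.* Put $S_i=b_1+\dots+b_i$. Start with an arc $(s_0,t_0)$ of capacity one and cost zero. In step $i$, add terminals $s_i,t_i$ and four arcs of capacity $2^{i-1}$. The arcs $(s_i,s_{i-1})$ and $(t_{i-1},t_i)$ cost zero. The arcs $(s_i,t_{i-1})$ and $(s_{i-1},t_i)$ cost $S_i/2$ each. The previous network can be drawn inside the new four-cycle, and the sets $\{s_i,t_i,s_{i-1},t_{i-1}\}$ form a tree decomposition.

Let $g_i(\phi)$ be the minimum cost after step $i$. A flow of value $\phi$ can send $\psi$ units through the previous network if and only if $0\le\psi\le\min\{\phi,2^i-\phi\}$. Indeed, the two free arcs carry $\phi+\psi$ units in total, the other two carry $\phi-\psi$, and both totals can be split equally.

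The least cost for a given $\psi$ is $(S_i/2)(\phi-\psi)+g_{i-1}(\psi)$. By induction, the slopes of $g_{i-1}$ are at most $S_{i-1}\le S_i/2$, so the largest $\psi$ is optimal. Hence $g_i=g_{i-1}$ on $[0,2^{i-1}]$. On $[2^{i-1},2^i]$, the slopes of $g_i$ are $S_i$ minus those of $g_{i-1}$. These are the sums of the subsets that contain $i$. The slopes are ordered because $g_i$ is convex. ∎

*Proof of Theorem 3.* Membership in NP again follows from [18, Theorem 3]. We reduce from PARTITION [8]. Its input consists of positive integers $w_1,\dots,w_\nu$ with sum $S$, and it asks for a subset with sum $S/2$. Put
$$W=2S,\qquad M=2^{\nu+1},\qquad K=WM^2+M+1 .$$
For $I\subseteq[\nu]$ and $j=\sum_{i\in I}2^{i-1}$, write $e_j=2\sum_{i\in I}w_i-S$. Then $|e_j|\le S$, and a partition exists if and only if some $e_j$ is zero.

Both sequences $b_i^\pm=2^iW\pm2w_i$ satisfy the hypothesis of Lemma 6. Place each resulting network in series with an arc of cost $WK\mp S$ and capacity $2^\nu$. Its slopes become $W(K+2j)\pm e_j$, for $0\le j<2^\nu$.

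Connect these two networks in parallel, and add two $s$–$t$ arcs of capacity $K$. The first is toll-free and costs $W(K+M)-1$. The second is the tolled arc, with $c_a=0$ and $\ell_a=1$. The follower must send $K$ units. This is a plane network of treewidth at most three.

Parallel composition merges lists of slopes. The marginal costs of the toll-free part are therefore $\kappa_0\le\dots\le\kappa_M$, where $\kappa_i=W(K+i)-f_i$ and
$$
f_{2j}=|e_j|,\qquad f_{2j+1}=W-|e_j|\quad(0\le j<2^\nu),\qquad f_M=1 .
$$
Each of $\kappa_0,\dots,\kappa_{M-1}$ applies to one unit, and $\kappa_M$ applies to all remaining units. The $f_i$ are nonnegative integers, and one of them is zero exactly when a partition exists.

The optimistic follower diverts from the tolled arc precisely the units whose toll-free marginal cost is below $p$. The optimal revenue is thus
$$
\max_{0\le i\le M}\kappa_i(K-i)=\max_{0\le i\le M}\big\{W(K^2-i^2)-f_i(K-i)\big\}.
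$$
If some $f_i$ is zero, this is at least $W(K^2-M^2)$. Otherwise it is at most $WK^2-(K-M)=W(K^2-M^2)-1$. ∎

## 7 Conclusions

The difficulty of choosing one price depends on how the price enters the network. A uniform toll for a shortest-path follower can be optimized in polynomial time [5]. A price per unit of distance takes time $L^{\Theta(\log L)}$ under ETH, and $d$ such prices take time $L^{\Theta(d\log L)}$. With capacities, a toll on a single arc is NP-hard to optimize. All three lower bounds hold for the revenue objective, one commodity, and planar acyclic networks.
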